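# Stopping-Time Gradients with Error Uniform in the Target Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The time an optimizer needs to reach a target accuracy $\varepsilon$ can be differentiated with respect to its hyperparameters. Xie, Fong, Yuan and Wen proved that a sensitivity computed from Euler iterates approximates the gradient of the continuous stopping time with error $O(h)$. Their constant grows like a power of $1/\varepsilon$, and they left open an estimate at a fixed step $h$. We address this question for dynamics that converge to an exponentially stable equilibrium. For nondegenerate crossings and semisimple slowest modes, their sensitivity has error $O(h\log^2(1/\varepsilon))$ when $h\log(1/\varepsilon)$ is small. This is sharp, and outside that range even the sign can be wrong. We remove the obstruction by averaging the iterates with Poisson weights. For every $p$, this gives error $O(h^p\log(1/\varepsilon))$ on a range of steps independent of $\varepsilon$. If the slowest mode is simple, the error is $O(h^p)$ uniformly in $\varepsilon$.

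## 1 Introduction

Optimizers are usually judged by how soon they meet a tolerance. Xie, Fong, Yuan and Wen [1] turned this criterion into a training objective. They view an algorithm as the Euler scheme of an ODE and assign a sensitivity to its iteration count. Their main result [1, Theorem 2] says that this sensitivity is within $O(h)$ of the gradient of the stopping time $T$ of the ODE.

That result fixes the target $\varepsilon$ and lets $h\to0$, whereas an optimizer is run with $h$ fixed and $\varepsilon$ small. The constant in its proof is exponential in $T$. It also assumes that the discrete and continuous stopping times fall in the same step, which fails for small $\varepsilon$ even for $\dot x=-x$. The authors propose both a fixed-step estimate and higher-order schemes as future work.

This paper provides both, using Euler iterates only. The contributions are the following.

- **A sharp bound for the sensitivity of [1].** We drop the same-step hypothesis and replace the exponential constant by a polynomial in $T$, quadratic for semisimple slowest modes (Theorem 1). A momentum method attains this bound, and for every small $h$ it has a target at which the sensitivity has the wrong sign (Proposition 3).
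- **Any order, uniformly in the target.** We define a Poisson stopping time that is exact for linear dynamics. Its gradient is accurate to any chosen order $p$, with no step restriction involving $T$. For a simple slowest mode the error constant does not involve $T$ either (Theorem 2, the main result).
- **Large steps.** For autonomous dynamics with a simple slowest mode, the error generically stays bounded as $\varepsilon\to0$ under an explicit spectral condition on $h$. For gradient descent this condition is $h<2/L-\lambda/L^2$ (Theorem 3).

### 1.1 Related Work

**Differentiable Stopping Times.** Event times of neural ODEs are differentiated in [3], and stopping times are used to learn optimizers in [2]. The closest work is [1]. Its surrogate gradient is extended to restart policies in [4], with a guarantee that applies when the discrete and continuous dynamics are sufficiently close. High-order location of an event on a fixed time interval is classical; see [5] and its references. We know of no earlier estimate for the gradient that is uniform as the event surface shrinks to an equilibrium.

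**Long-Time Discretization Error.** Absolute trajectory errors can be bounded uniformly in time for stable problems [6, 7]. This does not suffice here, because a stopping time depends on the error relative to a decaying solution. Exponential integrators [11] are exact on linear problems, but they need the linearization and functions of it. Our proofs adapt the global error expansion of [8, 9] and the asymptotic amplitudes of classical ODE theory [16]. Richardson extrapolation in learning is studied in [10].

**Poisson Averaging.** The identity $e^{-tA}=\mathbb E(I-hA)^K$ for $K\sim\mathrm{Poisson}(t/h)$ is Jensen's uniformization [12]. Poisson averages of sampled functions are the operators of Szász [13]. Poisson clocks also drive the continuized methods of [14] and the random-step Euler method of [15]. Our contribution is to use this average for stopping times and to prove the uniform estimates for nonlinear dynamics. The resulting method is deterministic.

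## 2 Stopping Times: From Discrete Back to Continuous

Consider an ODE in $\mathbb R^d$ and its Euler scheme, both started at $x_0$:
$$\dot x(t)=-\mathcal A(\theta,x(t),t),\qquad x_{k+1}=x_k-h\mathcal A(\theta,x_k,t_k),\quad t_k=kh. \tag{1}$$
We estimate one partial derivative at a time, so $\theta$ is a scalar, and we evaluate at a fixed $\theta_0$. The point $x_0$ may depend smoothly on $\theta$, which covers gradients with respect to the initial point. Write $u=\partial_\theta x$ and $u_k=\partial_\theta x_k$. The solution sought by the optimizer is placed at the origin; the algorithm does not need to know it.

**Assumption 1.**

(a) $\mathcal A$ is $C^\infty$ and $\mathcal A(\theta,0,t)=0$. Each derivative of $\mathcal A$ is bounded for bounded $(\theta,x)$, uniformly in $t\ge0$. The criterion $J$ is $C^2$, with $J(0)=0$ and $\nabla J(0)=0$.

(b) There are a smooth matrix $A(\theta)$ and $\gamma>0$ such that $\partial_x\mathcal A(\theta,0,t)-A(\theta)$ and each of its derivatives are $O(e^{-\gamma t})$, uniformly for $\theta$ near $\theta_0$.

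(c) The eigenvalues of $A=A(\theta_0)$ have positive real parts, and $x(t)\to0$.

Condition (b) is automatic for autonomous dynamics. Let $\lambda$ be the smallest real part of an eigenvalue of $A$. Let $V$ be the real spectral subspace of the eigenvalues with real part $\lambda$, and let $\nu+1$ be the size of their largest Jordan block. Put
$$m(t)=(1+t)^\nu e^{-\lambda t},\qquad w(t)=(1+t)^{\nu+1}.$$
The slowest mode is *simple* if $\dim V=1$. In that case $\lambda'$ denotes the derivative in $\theta$ of the eigenvalue $\lambda$.

Positive constants $c,C$ may depend on $\mathcal A$, $J$, $\theta_0$, the initial data and the order $p$. They never depend on $\varepsilon$ or $t$, and they depend on $h$ only in Theorem 3.

### 2.1 The Continuous Stopping Time and Its Margin

**Definition 1 (Stopping Time and Margin).** For $0<\varepsilon<J(x_0)$, let $T=\min\{t\ge0:J(x(t))\le\varepsilon\}$ and
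$$\delta=\delta(\varepsilon)=\min\Big\{1,\ \inf_{0\le t<T}\frac{J(x(t))-\varepsilon}{m(t)^2\min\{1,T-t\}}\Big\}.$$

The quotient tends to $-\nabla J(x(T))^\top\dot x(T)/m(T)^2$ as $t\to T$. Thus $\delta>0$ is exactly the transversality hypothesis of [1]. Under it, the implicit function theorem gives [1, 3]
$$\partial_\theta T=-\frac{\nabla J(x(T))^\top u(T)}{\nabla J(x(T))^\top\dot x(T)}. \tag{2}$$
The denominator vanishes as $\varepsilon\to0$, but the margin typically does not.

**Proposition 1 (Uniform Margin).** *Let Assumption 1 hold, and suppose that*
$$y^\top\nabla^2J(0)Ay>0\quad\text{for all }y\in V\setminus\{0\}. \tag{3}$$
*For almost every $x_0$ whose trajectory tends to $0$ with $J(x(t))>0$ for all $t$,*
$$\liminf_{\varepsilon\to0}\delta(\varepsilon)>0,\qquad T\sim\frac{\log(1/\varepsilon)}{2\lambda}.$$

The proof is in Appendix B.

### 2.2 The Discrete Sensitivity: A Sharp Estimate

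**Definition 2 (Discrete Sensitivity [1]).** Let $N=\min\{k:J(x_k)\le\varepsilon\}$ and
$$\partial_\theta N:=-\frac{h\nabla J(x_N)^\top u_N}{J(x_N)-J(x_{N-1})}.$$

**Theorem 1 (Polynomial Error Constant).** *Under Assumption 1, if $h\,w(T)\le c\delta^2$, then $N$ is finite and*
$$|\partial_\theta N-\partial_\theta T|\le C\delta^{-3}\,h\,w(T)^2.$$

The proof is in Appendix C. For $\nu=0$, in the setting of Proposition 1, the error is $O(h\log^2(1/\varepsilon))$. Section 4 shows that both this bound and the step restriction have the right order. A uniform result therefore needs a different sensitivity.

### 2.3 The Poisson Stopping Time: A Uniform Approximation

Euler's method perturbs each decay rate and frequency by $O(h)$, and the effect accumulates in time. Poisson averaging undoes this perturbation for all modes at once, because it turns $(1-h\mu)^k$ into $e^{-\mu t}$ for every complex $\mu$.

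**Definition 3 (Poisson Stopping Time).** For the iterates with step $h$, set
$$\bar x_h(t)=\mathbb E\,x_K=\sum_{k\ge0}e^{-t/h}\frac{(t/h)^k}{k!}\,x_k,\qquad K\sim\mathrm{Poisson}(t/h).$$
For an integer $p\ge1$, let $\alpha_i=(-1)^{i-1}\binom pi$ and
$$\hat x(t)=\sum_{i=1}^p\alpha_i\,\bar x_{ih}(t),\qquad \hat T=\inf\{t\ge0:J(\hat x(t))\le\varepsilon\}.$$

For $p=1$ only the original run is used. Higher orders add runs with larger steps.

**Theorem 2 (Uniform Approximation Error).** *Let Assumption 1 hold and fix $p\ge1$. If $h^p\le c\delta^2$, then $\hat T$ is finite and continuously differentiable near $\theta_0$. Moreover, $|\hat T-T|\le Ch^p/\delta$ and*
$$|\partial_\theta\hat T-\partial_\theta T|\le
\begin{cases}C\delta^{-3}h^p&\text{if the slowest mode is simple},\\[2pt]
C\delta^{-3}h^p\,w(T)&\text{in general}.\end{cases} \tag{4}$$
*If $\mathcal A(\theta,x,t)=A(\theta)x$, then $\hat T=T$ for every $h>0$.*

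The proof is in Appendix D. In the setting of Proposition 1 with a simple slowest mode, it yields $h_0,\varepsilon_0>0$ such that
$$\sup_{0<\varepsilon\le\varepsilon_0}|\partial_\theta\hat T-\partial_\theta T|\le Ch^p\qquad\text{for all }h\le h_0. \tag{5}$$
The next result replaces the threshold $h_0$ by a spectral condition. Here $\rho$ denotes the spectral radius.

**Theorem 3 (Large Steps).** *Let Assumption 1 and (3) hold, with $\mathcal A$ autonomous and the slowest mode simple. Take $p=1$ and fix any $h>0$ such that*
$$\rho(I-hA)^2<1-h\lambda \tag{6}$$
*and $\det(I-h\partial_x\mathcal A(\theta_0,x))\ne0$ for almost every $x$. Consider the initial points for which $x(t)\to0$, $x_k\to0$, and $J$ stays positive along $x$ and $\hat x$. For almost every such point, as $\varepsilon\to0$,*
$$\partial_\theta\hat T-\partial_\theta T=O(1),\qquad \partial_\theta T=-\frac{\lambda'}{2\lambda^2}\log\frac1\varepsilon+O(1).$$

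Thus, if $\lambda'\ne0$, the relative error tends to zero with $h$ fixed. The proof is in Appendix E.

### 2.4 Computing the Poisson Sensitivity

The series in Definition 3 can be cut shortly after the stopping time. The derivative is then obtained from the discrete adjoint recursion of [1] with an added source term.

> **Algorithm 1: Poisson Adjoint Method**
>
> **Input:** $\theta$, $x_0$, $\varepsilon$, step $h$, order $p$, time budget $t_{\max}$.
>
> 1. For $i=1,\dots,p$, run (1) with step $h_i=ih$ for $M_i=\lceil(1+h_i^{1/4})t_{\max}/h_i\rceil$ steps.
> 2. Form $\hat x$, replacing $K$ by $\min\{K,M_i\}$ in run $i$. Find its first crossing $\hat T$ and set $\ell=\nabla J(\hat x(\hat T))$.
> 3. In run $i$, let $\mathcal A_k=\mathcal A(\theta,x_k,kh_i)$ and $\omega_k=\mathbb P(\min\{K,M_i\}=k)$, where $K\sim\mathrm{Poisson}(\hat T/h_i)$. Starting from $\zeta_{M_i}=\omega_{M_i}\ell$, compute
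> $$\zeta_k=(I-h_i\partial_x\mathcal A_k)^\top\zeta_{k+1}+\omega_k\ell,\qquad k=M_i-1,\dots,0,$$
> $$S_i=\zeta_0^\top u_0-h_i\sum_{k<M_i}\zeta_{k+1}^\top\partial_\theta\mathcal A_k,\qquad D_i=-\sum_{k<M_i}\omega_k\,\ell^\top\mathcal A_k.$$
> 4. **Return** $-\sum_i\alpha_iS_i\big/\sum_i\alpha_iD_i$.

**Proposition 2 (Finite Computation).**

*(a) Under Assumption 1, if $t_{\max}\ge T+1$ and $h^p\le c\delta^2$, then (4) holds with the output of Algorithm 1 in place of $\partial_\theta\hat T$.*

*(b) Drop Assumption 1. Suppose only that $\mathcal A$ and $J$ are $C^2$, that the first crossing $T>0$ is transversal, and that $x$ exists on $[0,T+2]$. For this fixed $\varepsilon$, with $p=1$ and $t_{\max}=T+1$, the output is $\partial_\theta T+O(h)$.*

The proof is in Appendix F. Part (b) shows that the guarantee of [1] is retained when there is no equilibrium. As $h\to0$, the algorithm takes at most $(1+o(1))(1+\log p)\,t_{\max}/h$ forward steps and equally many adjoint steps. Step 2 needs no evaluation of $\mathcal A$, and one backward pass per run serves all parameters.

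## 3 Applications of the Uniform Estimates

Let $f$ be smooth, with a local minimizer at $0$ and $\nabla^2f(0)\succ0$.

### 3.1 Learned Preconditioners

Take $\mathcal A=P(\theta,x,t)\nabla f(x)$ with $P$ as regular as in Assumption 1(a). Suppose that $P(\theta,0,t)$ converges, in the sense of Assumption 1(b), to a symmetric $P_\infty\succ0$. Then $A=P_\infty\nabla^2f(0)$ is similar to a positive definite matrix. Hence $\nu=0$ and $A=\lambda I$ on $V$, and (3) holds for both $J=f-f(0)$ and $J=\|\nabla f\|^2$.

The slowest mode is simple for almost every positive diagonal $P_\infty$. Indeed, the discriminant of $P_\infty\nabla^2f(0)$ is a polynomial in the diagonal entries. By the min-max principle, it is nonzero when consecutive entries have ratios larger than the condition number of $\nabla^2f(0)$. So (5) holds for generic diagonal preconditioners and almost every initial point in the basin.

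If the extreme eigenvalues of $A$ are $\lambda<L$, condition (6) reads $h<2/L-\lambda/L^2$. This range contains the locally optimal step $2/(L+\lambda)$. The determinant condition in Theorem 3 holds if $\mathcal A$ is analytic and $1/h$ is not an eigenvalue of $A$.

### 3.2 Momentum Methods

Consider $\ddot y+\theta_1\dot y+\theta_2\nabla^2f(y)\dot y+\theta_3\nabla f(y)=0$ with $\theta_1,\theta_3>0$ and $\theta_2\ge0$. Its linearization splits into damped oscillators. Therefore $\nu=0$ unless a slowest oscillator is critically damped, in which case $\nu=1$. Condition (3) holds when the quadratic part of $J$ is a strict Lyapunov function of the linearization. For an oscillating criterion, $T$ jumps at certain targets, and Theorems 1 and 2 account for this through $\delta$.

Suppose that $\nu=0$, $T\ge1$ and $\delta$ is bounded below, and that an error $\eta T$ is wanted for a small $\eta$. Theorem 1 achieves it with $O(T^2/\eta)$ steps. Algorithm 1 needs $O(T\eta^{-1/p})$.

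## 4 Exactly Solvable Examples

Both examples are linear, so the Poisson stopping time has zero error.

**Gradient Descent.** Let $\mathcal A=\theta x$, $J=x^2$, $x_0=\theta_0=1$ and $0<h<1$. Then $\partial_\theta T=-T$, $N=\lceil T/|\log(1-h)|\rceil$ and $\partial_\theta N=-2Nh(1-h)/(2-h)$. Consequently
$$\lim_{\varepsilon\to0}\frac{\partial_\theta N}{\partial_\theta T}=\frac{2-2h}{2-h}\cdot\frac{h}{|\log(1-h)|}<1.$$
So neither (5) nor Theorem 3 holds for $\partial_\theta N$. Also $T-Nh\to\infty$, which violates the same-step hypothesis of [1].

**Heavy Ball.** Write $\ddot y+2\dot y+(1+\theta^2)y=0$ in the variables $x=(y,y+\dot y)$, and take
$$A(\theta)=\begin{pmatrix}1&-1\\\theta^2&1\end{pmatrix},\qquad J(x)=x^\top\operatorname{diag}(2,1)\,x,\qquad x_0=(1,0),\qquad\theta_0=1.$$

**Proposition 3 (Sharpness of Theorem 1).** *In this example $\nu=0$, and $\delta\ge e^{-2}$ for every target. Consider the targets for which $T\in\pi/4+\pi\mathbb N$, and let $h$ be small.*

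*(a) If $C\le T\le c/h$, then $|\partial_\theta N-\partial_\theta T|\ge c\,hT^2$.*

*(b) If $|T-\pi/(2h)|\le\pi$, then $\partial_\theta T=-T/4+O(1)$, while $\partial_\theta N=T/2+O(1)$.*

The proof is in Appendix G. Here $\|x_k-x(t_k)\|\to0$ exponentially. Convergence of the trajectory error, which [1] suggested as a route to a fixed-step estimate, is therefore not enough.

## 5 Conclusion

Near an exponentially stable equilibrium, the sensitivity of [1] has an error constant polynomial in the stopping time, but it can fail at a fixed step. Poisson averaging repairs it at essentially the same cost, and extrapolation gives any order of accuracy.

The uniform results require more smoothness and structure than the fixed-target theorem of [1]. They do not cover degenerate minimizers or the slowly vanishing damping $\alpha/t$ of [2]. We also have not shown that the factor $w(T)$ in the general case of (4) is necessary.

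## A Auxiliary Estimates

**The tangent system.** Put $z=(x,u)$, $z_k=(x_k,u_k)$ and $\mathcal B(z,t)=(\mathcal A,\ \partial_x\mathcal A\,u+\partial_\theta\mathcal A)$, evaluated at $(\theta_0,x,t)$. Differentiating (1) gives
$$\dot z=-\mathcal B(z,t),\qquad z_{k+1}=z_k-h\mathcal B(z_k,t_k).$$
Let $A'=\partial_\theta A(\theta_0)$. By Assumption 1 and Taylor's formula,
$$\mathcal B(z,t)=Bz+R(z,t),\qquad B=\begin{pmatrix}A&0\\A'&A\end{pmatrix},\qquad R(z,t)=G(t)z+Q(z,t)[z,z]. \tag{7}$$
Here $G$ and its derivatives are $O(e^{-\gamma t})$. The bilinear map $Q$ and its derivatives are bounded for bounded $z$.

Choose $0<a<\lambda$ so that $b:=a+\min\{a,\gamma\}>\lambda$. Choose $\kappa\in(\lambda,b)$ smaller than every real part of an eigenvalue of $A$ other than $\lambda$. For $\beta>0$, let $\mathcal E_\beta$ be the class of smooth functions on $[0,\infty)$ that are $O(e^{-\beta t})$ together with each derivative.

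Fix $a<a'<a''<\lambda$. The Lyapunov equation for $B-a''I$ gives an inner product with $\langle y,By\rangle_*\ge a''\|y\|_*^2$. Hence there are $r_*,\tau>0$ such that, for $\|z\|\le r_*$, $t\ge\tau$ and small $h$,
$$\langle y,\partial_z\mathcal B(z,t)y\rangle_*\ge a'\|y\|_*^2,\qquad\|I-h\partial_z\mathcal B(z,t)\|_*\le1-a'h. \tag{8}$$

Since $x(t)\to0$, we have $\dot u=-(A+o(1))u+o(1)$, and so $z(t)\to0$. Then (8) gives $z(t)=O(e^{-a't})$, and repeated differentiation of the ODE gives $z\in\mathcal E_a$. It also bounds the propagator of $\dot y=-\partial_z\mathcal B(z(t),t)y$ from time $s$ to time $t$ by $Ce^{-a'(t-s)}$. Therefore this linear equation, with a forcing in $\mathcal E_a$, has all its solutions in $\mathcal E_a$.

**Lemma 1 (Weighted Error Expansion).** *For each $p\ge1$ there are $r_0,\dots,r_{p-1}\in\mathcal E_b$, with $r_0(t)=R(z(t),t)$, such that for small $h$ and all $k$,*
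$$\|z_k\|\le Ce^{-at_k},\qquad\Big\|R(z_k,t_k)-\sum_{j<p}h^jr_j(t_k)\Big\|\le Ch^pe^{-bt_k}.$$

*Proof.* We seek $Y(t,h)=\sum_{j<p}h^jy_j(t)$, with $y_0=z$, whose defect
$$\Delta(t,h)=\int_0^1\partial_tY(t+sh,h)\,ds+\mathcal B(Y(t,h),t)$$
is small. We have $\Delta(t,0)=0$. For $1\le j<p$, the Taylor coefficient of $h^j$ in $\Delta$ is $\dot y_j+\partial_z\mathcal B(z(t),t)y_j-\phi_j$. Here $\phi_j$ is a finite linear combination of time derivatives of $y_0,\dots,y_{j-1}$ and of derivatives of $\mathcal B$ at $(z(t),t)$ applied to $y_1,\dots,y_{j-1}$.

Inductively $\phi_j\in\mathcal E_a$, so we can make this coefficient vanish with $y_j\in\mathcal E_a$ and $y_j(0)=0$. Every term of $\partial_h^p\Delta$ contains as a factor some $y_j$ or one of its derivatives. Hence $\|\Delta(t,h)\|\le Ch^pe^{-at}$ for $h\le1$.

Let $e_k=z_k-Y(t_k,h)$. Then $e_0=0$ and
$$e_{k+1}=(I-hB_k)e_k-h\Delta(t_k,h),$$
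where $B_k$ averages $\partial_z\mathcal B(\cdot,t_k)$ over the segment from $Y(t_k,h)$ to $z_k$. Enlarge $\tau$ so that $\|Y(t,h)\|\le r_*/2$ for $t\ge\tau$.

Suppose that $\|e_i\|\le r_*/2$ for all $i<k$. For these $i$, the norm $\|I-hB_i\|_*$ is at most $1+Ch$ if $t_i<\tau$, and at most $1-a'h$ otherwise. Thus
$$\|e_k\|\le C\sum_{i<k}h\,e^{-a'(t_k-t_{i+1})}h^pe^{-at_i}\le Ch^pe^{-at_k}.$$
For small $h$ this closes the induction and proves the first claim.

By (7), $\|\partial_zR\|\le C(e^{-\gamma t}+\|z\|)$ on bounded sets. So replacing $z_k$ by $Y(t_k,h)$ changes $R$ by $O(h^pe^{-bt_k})$. Again by (7), $R(Y(t,h),t)$ and each of its derivatives in $(t,h)$ are $O(e^{-bt})$. Its Taylor coefficients in $h$ are the required $r_j$. ∎

**Lemma 2 (Poisson Expansion).** *Let $\phi\in\mathcal E_b$, $p\ge1$ and $K\sim\mathrm{Poisson}(t/h)$. There are functions $\phi_j$, independent of $h$, such that for small $h$ and all $t\ge0$,*
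$$\mathbb E\,\phi(hK)=\phi(t)+\sum_{1\le j<p}h^j\phi_j(t)+O(h^pe^{-\kappa t}).$$
*Moreover, $\mathbb E\,e^{-bhK}\le e^{-\kappa t}$.*

*Proof.* The $n$th cumulant of $S=hK$ is $th^{n-1}$. Its central moments of order $n\ge1$ therefore have the form $\mu_n=\sum_{1\le i\le n/2}c_{n,i}\,t^ih^{n-i}$. In particular, $\mu_{4p}\le Ch^{2p}(1+t)^{2p}$. Also
$$(\mathbb E\,e^{-2bS})^{1/2}=\exp\Big(-\frac{t(1-e^{-2bh})}{2h}\Big)\le e^{-b(1-bh)t}\le e^{-(b+\kappa)t/2}$$
for small $h$, which implies the last claim.

Expand $\phi(S)$ about $t$ to degree $2p-1$. By Cauchy–Schwarz, the expected remainder is at most
$$C\,\mathbb E\big[(S-t)^{2p}(e^{-bt}+e^{-bS})\big]\le Ch^p(1+t)^pe^{-(b+\kappa)t/2}\le Ch^pe^{-\kappa t}.$$
The expected Taylor polynomial is $\phi(t)+\sum_{1\le n<2p}\phi^{(n)}(t)\mu_n/n!$. This is a polynomial in $h$ with constant term $\phi(t)$ and coefficients $O(e^{-\kappa t})$. Move its terms of degree at least $p$ into the remainder. ∎

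Let $\Pi$ be the spectral projection onto $V$. If the slowest mode is simple, put $\sigma=\lambda'/\lambda$.

**Lemma 3 (Linear Response).** *Suppose that $e=(e_1,e_2)$ solves $\dot e=-Be+q$, with $\|e(0)\|\le\eta$ and $\|q(t)\|\le\eta e^{-\kappa t}$. Then*
$$e_1(t)=e^{-tA}\xi+O(\eta e^{-\kappa t}),\qquad\xi=\Pi e_1(0)+\int_0^\infty e^{sA}\Pi q_1(s)\,ds,$$
*and*
$$\|e_1\|+\|\dot e_1\|\le C\eta m,\qquad\|e_2\|+\|\dot e_2\|\le C\eta wm.$$
*If the slowest mode is simple, then also $\|e_2-\sigma t\dot e_1\|\le C\eta m$.*

*Proof.* For $t\ge0$ and some $\kappa'>\kappa$,
$$\|e^{-tA}\|\le Cm(t),\qquad\|e^{tA}\Pi\|\le C(1+t)^\nu e^{\lambda t},\qquad\|e^{-tA}(I-\Pi)\|\le Ce^{-\kappa't}.$$
So $\|\xi\|\le C\eta$. By variation of constants, $e_1-e^{-tA}\xi$ equals
$$e^{-tA}(I-\Pi)e_1(0)+\int_0^te^{-(t-s)A}(I-\Pi)q_1\,ds-\int_t^\infty e^{(s-t)A}\Pi q_1\,ds=O(\eta e^{-\kappa t}).$$
Since $m(t-s)\le m(t)e^{\lambda s}$,
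$$\int_0^tm(t-s)e^{-\kappa s}ds\le Cm(t),\qquad\int_0^tm(t-s)m(s)\,ds\le w(t)m(t). \tag{9}$$
Applying (9) to $\dot e_2=-Ae_2-A'e_1+q_2$ bounds $e_2$. The differential equation then bounds both derivatives.

In the simple case, first-order eigenvalue perturbation gives $\Pi A'\xi=\lambda'\xi$. Hence
$$e_2(t)=-\int_0^te^{-(t-s)A}A'\xi\,e^{-\lambda s}ds+O(\eta m)=-\lambda'te^{-\lambda t}\xi+O(\eta m).$$
Together with $\dot e_1=-\lambda e^{-\lambda t}\xi+O(\eta e^{-\kappa t})$, this proves the last claim. ∎

Both $z$ and $\dot z$ satisfy the hypotheses of Lemma 3, with $q=-r_0$ and $q=-\dot r_0$ respectively. Therefore
$$\|x\|+\|\dot x\|+\|\ddot x\|\le Cm,\qquad\|u\|+\|\dot u\|\le Cwm. \tag{10}$$
In the simple case, $v=u-\sigma t\dot x$ has derivative $(\dot u-\sigma t\ddot x)-\sigma\dot x$, so
$$\|v\|+\|\dot v\|\le Cm. \tag{11}$$

**Lemma 4 (Perturbation of a Crossing).** *Let $W\ge1$ and $\eta>0$. Let $\tilde x$ be continuous and piecewise $C^1$ with $\tilde x(0)=x_0$, and let $v$ be $C^1$. Suppose that on $[0,T+1]$,*
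$$\|\tilde x-x\|+\|\dot{\tilde x}-\dot x\|\le C_0\eta m,\qquad\|v\|+\|\dot v\|\le C_0Wm,\qquad\|\tilde v-v\|\le C_0\eta Wm.$$
*Write $g=J(x)$, $\tilde g=J(\tilde x)$, $n=\nabla J(x)^\top v$ and $\tilde n=\nabla J(\tilde x)^\top\tilde v$. There are constants $c$, $C$ and $C_1\ge1$ with the following property. If $\eta\le c\delta^2$, $s=C_1\eta/\delta$ and $I_s=[T-2s,T+2s]\cap[0,\infty)$, then:*

*(i) $\tilde g(t)>\varepsilon$ for $0\le t\le T-s$, $\tilde g(T+s)<\varepsilon$, and $\tilde g'<0$ on $I_s$;*

*(ii) for $t\in I_s$ and any value or average $D$ of $\tilde g'$ on $I_s$,*
$$\Big|\frac{\tilde n(t)}D-\frac{n(T)}{g'(T)}\Big|\le C\delta^{-3}\eta W.$$

*Proof.* Take $c\le1$, so that both curves lie in a fixed ball. There $\|\nabla^2J\|\le C$ and $\|\nabla J(y)\|\le C\|y\|$. With (10), this gives
$$|\tilde g-g|+|\tilde g'-g'|\le C_2\eta m^2,\qquad|g''|\le C_2m^2,$$
$$|n|+|n'|\le C_2Wm^2,\qquad|\tilde n-n|\le C_2\eta Wm^2.$$
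Also $m(t)^2\le C_3m(T)^2$ for $|t-T|\le1$, with $C_3\ge1$.

Set $C_1=1+4C_2C_3$. Then $\eta\le s\le C_1c\delta$, and we take $c$ small enough that $s\le1/2$. On $I_s$,
$$|g'-g'(T)|+|\tilde g'-g'(T)|\le Cs\,m(T)^2,\qquad|\tilde n-n(T)|\le CsW\,m(T)^2. \tag{12}$$
Definition 1 gives $g'(T)\le-\delta m(T)^2$. After decreasing $c$, both $g'$ and $\tilde g'$ are at most $-\delta m(T)^2/2$ on $I_s$.

For $t\le T-s$, Definition 1 gives $\tilde g(t)-\varepsilon\ge(\delta s-C_2\eta)m(t)^2>0$. In addition,
$$\tilde g(T+s)-\varepsilon\le(-\delta s/2+C_2C_3\eta)\,m(T)^2<0.$$
This proves (i). By (12), the difference in (ii) is at most
$$\frac{|\tilde n(t)-n(T)|}{|D|}+\frac{|n(T)|\,|D-g'(T)|}{|D|\,|g'(T)|}\le\frac{CsW}{\delta}+\frac{CsW}{\delta^2}\le\frac{C\eta W}{\delta^3}.\qquad∎$$

## B Proof of Proposition 1

By Lemma 3, each trajectory tending to $0$ satisfies
$$x(t)=e^{-tA}\xi+O(e^{-\kappa t}),\qquad\dot x(t)=-Ae^{-tA}\xi+O(e^{-\kappa t}),$$
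where $\xi=\xi(x_0)=\lim_{t\to\infty}e^{tA}\Pi x(t)\in V$. We first show that $x_0\mapsto\xi$ is a submersion.

Let $R_1(x,t)=\mathcal A(\theta_0,x,t)-Ax$. Let $y(s)$ be the solution at time $\tau+s$ that starts from $y_0$ at time $\tau$. Take $r$ small, $\tau$ large and $\|y_0\|<r$. The argument for (8), applied to $\mathcal A$, gives $\|y(s)\|\le Cre^{-as}$ and $\|\partial y(s)/\partial y_0\|\le Ce^{-as}$. Hence
$$\Xi_\tau(y_0)=\Pi y_0-\int_0^\infty e^{sA}\Pi R_1(y(s),\tau+s)\,ds$$
is $C^1$, with
$$\|D\Xi_\tau-\Pi\|\le C(r+e^{-\gamma\tau})\int_0^\infty(1+s)^\nu e^{(\lambda-b)s}ds.$$
So $\Xi_\tau$ is a submersion into $V$ for small $r$ and large $\tau$. Near any point of the basin, $\xi(x_0)=e^{\tau A}\Xi_\tau(x(\tau))$ for a large $\tau$, and $x_0\mapsto x(\tau)$ is a local diffeomorphism. Thus the basin is open and $\xi$ is a submersion on it.

Let $Z$ be the nilpotent part of $A|_V$, with $Z^0=I$. Since $\ker Z^\nu$ is a proper subspace of $V$, we have $Z^\nu\xi\ne0$ for almost every $x_0$ in the basin. For such $x_0$, the Jordan form gives $\|e^{-tA}\xi\|\asymp m(t)$.

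Put $g=J(x)$ and $y=e^{-tA}\xi$. By (3),
$$-g'(t)=y^\top\nabla^2J(0)Ay+o(m^2)\asymp m(t)^2\qquad(t\ge t_1)$$
for some $t_1$. Integration gives $g\asymp m^2$ for large $t$.

Now take $\varepsilon\le\varepsilon_0:=\frac12\min_{[0,t_1]}g$. Then $T>t_1$ and $\varepsilon\asymp m(T)^2$, which gives the asymptotics of $T$. For $t\le t_1$, we have $g(t)-\varepsilon\ge\varepsilon_0\ge c\,m(t)^2$. For $t_1\le t<T$,
$$g(t)-\varepsilon\ge c\int_t^Tm(s)^2ds\ge c\,m(t)^2\min\{1,T-t\}.$$
Hence $\delta$ is bounded below. ∎

## C Proof of Theorem 1

Let $\tilde z=(\tilde x,\tilde u)$ interpolate the $z_k$ linearly, and put $e=\tilde z-z$. On $(t_k,t_{k+1})$,
$$\dot e=-Be+B(\tilde z-z_k)+q,\qquad q(t)=r_0(t)-R(z_k,t_k).$$
Lemma 1 with $p=1$ gives $\|q\|\le Che^{-\kappa t}$. On bounded sets, $\|\mathcal A\|\le C\|x\|$ and $\|\mathcal B\|\le C\|z\|$. For small $h$ it follows that
$$\|\tilde x-x_k\|\le Ch\|\tilde x\|,\qquad\|\tilde z-z_k\|\le Ch\|\tilde z\|.$$

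Let $W=w(T)$ and $X_i=\max_{[0,T+1]}\|e_i\|/m$. The first component of $B(\tilde z-z_k)$ is $A(\tilde x-x_k)$. Variation of constants in each component, with (9) and (10), yields
$$X_1\le Ch+ChW(1+X_1),\qquad X_2\le Ch+CWX_1+ChW(W+X_1+X_2).$$
Since $hW\le c$, we obtain $X_1\le ChW$ and $X_2\le ChW^2$. The equation then gives $\|\dot e_1\|\le ChWm$.

Lemma 4 therefore applies with $\eta=hW$, $v=u$ and $\tilde v=\tilde u$. As $s\ge h$, the interval $[T+s,T+2s]$ contains a grid point. Part (i) gives $T-s<t_N\le T+2s$, so $[t_{N-1},t_N]\subset I_s$. The quotient $(J(x_N)-J(x_{N-1}))/h$ is the average of $\tilde g'$ over this interval. Part (ii) at $t=t_N$ completes the proof. ∎

## D Proof of Theorem 2

We first justify differentiating the series. Fix a step with $\rho(I-hA)<1$ and $x_k\to0$; by Lemma 1 every small step qualifies. For late times and $\theta$ near $\theta_0$, the Euler maps are uniform contractions of a small ball about $0$, in a suitable norm. The iterates enter that ball for all nearby $\theta$. Thus $x_k$ and $u_k$ are bounded uniformly in $k$ and in such $\theta$. It follows that $\bar x_h$ is $C^1$ in $(t,\theta)$, with termwise derivatives.

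For a bounded sequence, differentiating the Poisson weights gives $\frac d{dt}\mathbb E\,z_K=\mathbb E(z_{K+1}-z_K)/h$. Hence $\bar z_h=(\bar x_h,\partial_\theta\bar x_h)$ satisfies the exact equation
$$\dot{\bar z}_h=-B\bar z_h-\mathbb E\,R(z_K,t_K). \tag{13}$$
Its linear part has no discretization error.

Apply Lemma 1, and then Lemma 2 to each $r_j$ with order $p-j$. This gives functions $\tilde r_j$, independent of $h$, such that
$$\mathbb E\,R(z_K,t_K)=r_0(t)+\sum_{1\le j<p}h^j\tilde r_j(t)+O(h^pe^{-\kappa t}).$$
The $p$th difference of a polynomial of degree less than $p$ vanishes. Thus $\sum_i\alpha_i=1$ and $\sum_i\alpha_ii^j=0$ for $1\le j<p$.

Let $\hat z=(\hat x,\hat u)=\sum_i\alpha_i\bar z_{ih}$. Since $\dot z=-Bz-r_0$, the error $e=\hat z-z$ satisfies
$$\dot e=-Be+q,\qquad e(0)=0,\qquad\|q(t)\|\le Ch^pe^{-\kappa t}.$$
Lemma 3 now gives, for all $t\ge0$,
$$\|\hat x-x\|+\|\dot{\hat x}-\dot x\|\le Ch^pm,\qquad\|\hat u-u\|\le Ch^pwm.$$

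Apply Lemma 4 with $\tilde x=\hat x$, $\eta=h^p$, $W=w(T)$, $v=u$ and $\tilde v=\hat u$. By (i), $\hat T$ is a transversal first crossing and $|\hat T-T|\le Ch^p/\delta$. So $\hat T$ is $C^1$ near $\theta_0$ and satisfies the analogue of (2). Part (ii) gives the general case of (4).

In the simple case, put $v=u-\sigma t\dot x$ and $\hat v=\hat u-\sigma t\dot{\hat x}$. Formula (2) becomes
$$\partial_\theta T=-\sigma T-\frac{\nabla J(x(T))^\top v(T)}{\nabla J(x(T))^\top\dot x(T)}, \tag{14}$$
and likewise for $\hat T$. Lemma 3 gives $\|\hat v-v\|\le Ch^pm$. By (11), Lemma 4 applies with $W=1$, so the two fractions differ by at most $C\delta^{-3}h^p$. The terms $\sigma T$ and $\sigma\hat T$ differ by at most $Ch^p/\delta$. This proves (4).

Finally, if $\mathcal A=A(\theta)x$, then for every $h>0$,
$$\bar x_h(t)=e^{-t/h}e^{(t/h)(I-hA(\theta))}x_0=x(t).\qquad∎$$

## E Proof of Theorem 3

By (6), choose $\rho_1>\rho(I-hA)$ with $\rho_1^2<1-h\lambda$. Since $x_k\to0$, the recursion for $u_k$ gives $z_k\to0$. The matrix $I-hB$ has the same eigenvalues as $I-hA$, so $\|z_k\|\le C\rho_1^k$.

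In the autonomous case $G=0$ in (7). Hence
$$\|\mathbb E\,R(z_K)\|\le C\,\mathbb E\rho_1^{2K}=Ce^{-t(1-\rho_1^2)/h}.$$
This rate exceeds $\lambda$, and we may take $\kappa$ below it. Lemma 3, applied to (13), gives
$$\hat x=e^{-\lambda t}\xi_h+O(e^{-\kappa t}),\qquad\dot{\hat x}=-\lambda e^{-\lambda t}\xi_h+O(e^{-\kappa t}),\qquad\hat u-\sigma t\dot{\hat x}=O(e^{-\lambda t}). \tag{15}$$
Using $\int_0^\infty e^{\lambda t}\,\mathbb P(K=k)\,dt=h(1-h\lambda)^{-k-1}$, we find
$$\xi_h(x_0)=\Pi x_0-h\sum_{k\ge0}\frac{\Pi R_1(x_k)}{(1-h\lambda)^{k+1}}=\lim_{k\to\infty}\frac{\Pi x_k}{(1-h\lambda)^k}.$$

We claim that $\xi_h\ne0$ almost everywhere. For $x_0$ in a small ball about $0$, we have $\|x_k\|\le C\rho_1^k\|x_0\|$ and $\|\partial x_k/\partial x_0\|\le C\rho_1^k$. So the series is $C^1$, with derivative $\Pi+O(\|x_0\|)$. Its zero set in a smaller ball is therefore null.

Since $\xi_h(x_k)=(1-h\lambda)^k\xi_h(x_0)$, every zero in the basin is eventually mapped into that null set. The Euler map is a local diffeomorphism off a null set, so its preimages of null sets are null. This proves the claim.

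For $\xi_h\ne0$, condition (3) gives $\beta:=\xi_h^\top\nabla^2J(0)\xi_h>0$. By (15),
$$J(\hat x(t))\sim\tfrac12\beta e^{-2\lambda t},\qquad\tfrac d{dt}J(\hat x(t))\sim-\lambda\beta e^{-2\lambda t}.$$
Positivity of $J$ along $\hat x$ forces $\hat T\to\infty$ as $\varepsilon\to0$. The crossing is then transversal, and $\hat T=\log(1/\varepsilon)/(2\lambda)+O(1)$. By (14) and (15), $\partial_\theta\hat T=-\sigma\hat T+O(1)$.

The same argument applies to $x(t)$, whose amplitude $\xi$ is nonzero almost everywhere by Appendix B. Subtracting the two expansions proves the theorem. ∎

## F Proof of Proposition 2

In run $i$, the recursions for $u_k$ and $\zeta_k$ give
$$\zeta_{k+1}^\top u_{k+1}-\zeta_k^\top u_k=-\omega_k\ell^\top u_k-h_i\zeta_{k+1}^\top\partial_\theta\mathcal A_k.$$
Summing over $k$ yields $S_i=\sum_{k\le M_i}\omega_k\ell^\top u_k$. Also
$$\frac d{dt}\mathbb E\,z_{\min\{K,M_i\}}=-\mathbb E\big[\mathcal B(z_K,Kh_i)\mathbf 1_{K<M_i}\big]. \tag{16}$$
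So the algorithm evaluates formula (2) for the truncated curve.

For $t\le t_{\max}$ and $h_i\le1$, the Chernoff bound gives
$$\mathbb P(K\ge M_i)\le\exp\big(-t_{\max}/(3\sqrt{h_i})\big). \tag{17}$$

**(a)** For small $h$ and $t_{\max}\ge1$, the right side of (17) is at most $Ch^pe^{-\kappa t_{\max}}$. The iterates are bounded. By (16), truncation therefore changes $\hat z$ and $\dot{\hat z}$ by $O(h^pe^{-\kappa t})$ on $[0,T+1]$. Since $(1+t)e^{-\kappa t}\le Cm(t)$, both applications of Lemma 4 in Appendix D remain valid.

**(b)** The field $\mathcal B$ is $C^1$, so the usual Euler estimate gives $z_k=z(t_k)+O(h)$ on $[0,T+2]$. Both $z$ and $\dot x$ are $C^2$ in $t$.

Let $S=h\min\{K,M_1\}$, which is at most $T+2$ for small $h$. For $t\le T+1$ we have $\mathbb E(S-t)^2\le ht$. By (17) and Cauchy–Schwarz, $\mathbb E(S-t)=O(h)$. Taylor's formula and (16) show that $\hat x-x$, $\dot{\hat x}-\dot x$ and $\hat u-u$ are $O(h)$.

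On this fixed interval, the proof of Lemma 4 works with $m\equiv1$ and $W=1$, using only local bounds on $\nabla J$ and $\nabla^2J$. It gives the claim. ∎

## G Proof of Proposition 3

The solution is $x(t)=e^{-t}(\cos\theta t,\,-\theta\sin\theta t)$. Let $\chi(t)=1+\cos^2t$. At $\theta=1$, we have $J(x(t))=e^{-2t}\chi(t)$ and $2\chi-\chi'\ge1$. Integrating $-\frac d{dt}J(x(t))\ge e^{-2t}$ shows that $\delta\ge e^{-2}$. Formula (2) gives
$$\partial_\theta T=T\Phi(T)+\Psi(T),\qquad\Phi(t)=\frac{-\sin2t}{3+\cos2t+\sin2t},\qquad\Psi(t)=\frac{2\sin^2t}{3+\cos2t+\sin2t}.$$

Write $1-h+ih\theta=re^{i\varphi}$. Then $x_k=r^k(\cos k\varphi,\,-\theta\sin k\varphi)$. At $\theta=1$,
$$\log r=-h+O(h^3),\quad\varphi=h+h^2+O(h^3),\quad\partial_\theta\log r=O(h^2),\quad\partial_\theta\varphi=h+O(h^2).$$
With $\psi=N\varphi$, these expansions give
$$\nabla J(x_N)^\top u_N=r^{2N}\big(\psi\chi'(\psi)+2\sin^2\psi+O(h\psi)\big),$$
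$$\frac{J(x_{N-1})-J(x_N)}h=r^{2N}\big(2\chi(\psi)-\chi'(\psi)+O(h)\big).$$
Hence $\partial_\theta N=\psi\Phi(\psi)+\Psi(\psi)+O(h(1+\psi))$.

Let $\Lambda(t)=2t-\log\chi(t)$, so that $1\le\Lambda'\le3$. The stopping rule gives $\log J(x_N)=\log\varepsilon+O(h)$, that is,
$$\Lambda(\psi)-\Lambda(T)=2h\psi+O(h+h^2\psi).$$
For $T\ge1$ and small $h$, this implies $\psi-T=O(hT)$. Therefore
$$\Lambda(\psi)-\Lambda(T)=2hT+O(h+h^2T),\qquad\partial_\theta N-\partial_\theta T=T\big(\Phi(\psi)-\Phi(T)\big)+O(hT). \tag{18}$$
For $T\in\pi/4+\pi\mathbb N$, we have $\Phi(T)=-1/4$, $\Phi'(T)=-1/8$, $\Phi(T+\pi/2)=1/2$ and $\Lambda(T+\pi/2)=\Lambda(T)+\pi$.

**(a)** If $C\le T\le c/h$, then (18) gives $hT/3\le\psi-T\le3hT\le3c$. For small $c$, it follows that $|\Phi(\psi)-\Phi(T)|\ge hT/48$. For large $C$, the resulting term $hT^2/48$ dominates the remainder $O(hT)$.

**(b)** If $|T-\pi/(2h)|\le\pi$, then (18) gives $\Lambda(\psi)=\Lambda(T+\pi/2)+O(h)$. Thus $\psi=T+\pi/2+O(h)$. It follows that $\partial_\theta N=T/2+O(1)$, whereas $\partial_\theta T=-T/4+O(1)$. ∎
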